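# A Short Proof and a Correction of the Fit Bound in Distributed Constrained Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of agents that run a continuous time saddle point controller against arbitrarily varying convex costs and constraints. The main theorem of Paternain, Lee, Zavlanos and Ribeiro (arXiv:1903.06310) states that the fit, that is, the accumulated value of any agent's constraints along any agent's trajectory, is $O(\sqrt T)$. This statement is false for their controller, so it cannot be proved verbatim. With a fixed gain and a consensus tolerance $\gamma\in[0,1]$, we show that the worst case fit has exact order $\sqrt\gamma\,T+T^{3/4}$. We recover the full $O(\sqrt T)$ conclusion, with no additional assumption on the environment, by reweighting the consensus constraint, by replacing it with a norm, or by tuning the original controller to the horizon. All the upper bounds follow from one short argument: the multipliers dominate the accumulated violations, and their squared norm grows at most linearly. Two closed form examples give the lower bounds.

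## I. Introduction

In distributed estimation, resource allocation and multi-robot learning, a team must agree on an action although each member sees only its own costs and constraints. The saddle point method of Arrow and Hurwicz suits these problems because its updates need only communication between neighbors.

When costs and constraints vary arbitrarily, performance over a horizon $T$ is measured by regret, the excess cost over the best fixed feasible action, and by fit, the time integral of the constraints. For a single agent, Paternain and Ribeiro [2] obtained bounded regret and $O(\sqrt T)$ fit. A network version with constant constraints appears in [3]. Paternain, Lee, Zavlanos and Ribeiro [1] treat time varying constraints and relax consensus to the proximity constraints $\|x_i-x_j\|^2\le\gamma$ of [4]. Their Theorem 1 asserts $O(\sqrt T)$ fit even when the constraints of one agent are evaluated along the trajectory of another. All our references to [1] concern the arXiv text of March 2019. We have not examined the journal version.

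The proof in [1] relies on its Proposition 1, which uses $(\int_0^T u)^2\le\int_0^T u^2$ in the display after equation (30). That inequality lacks a factor $T$, and the gap cannot be closed: neighbors within distance $\sqrt\gamma$ may stay apart forever. We therefore prove a corrected theorem. It gives the sharp bound for the controller of [1], and it gives the entire claimed conclusion after any one of three small changes.

The corrected theorem also has a simpler proof. The argument of [1] establishes a saddle inequality for arbitrary test multipliers. It then chooses one test multiplier for the disagreement and another for the fit, and solves a quadratic inequality that requires a gain $\varepsilon>1/2$. Yu, Li, Li and Xie [5] also use test multipliers. They allow any gain, but evaluate each agent's functions only at that agent's own action. Here no test multiplier is needed, because fit and disagreement are both read off the controller's own multipliers at time $T$.

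That device is not new. It is the virtual queue argument of discrete time optimization [6]–[8], and the energy estimate in Lemma 1 is a continuous time relative of the regret decomposition in [9]. The energy function and the projection inequality (3) come from [2]. Sign couplings with adaptive gains, which one of our repairs produces, appear in time varying optimization [10]. Our contributions are the application of this argument to network fit, the corrected statement and the matching examples.

Section II states the problem and Section III the controller. Section IV proves the upper bounds, Section V gives the lower bounds, and Section VI concludes.

## II. Online Learning with Constraints over a Network

Agents $1,\dots,N$ are the nodes of an undirected graph. At time $t$, agent $i$ selects $x_i(t)\in\mathcal X\subset\mathbb R^n$ and observes a scalar cost $f_{0i}(t,\cdot)$ and a vector of constraints $f_i(t,\cdot)$ with components $f_{i,k}$. For $x=(x_1,\dots,x_N)$ write $f_0(t,x)=\sum_i f_{0i}(t,x_i)$.

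The benchmark $x^*$ minimizes $\int_0^T\sum_i f_{0i}(t,z)\,dt$ over the actions $z\in\mathcal X$ that satisfy $f_i(t,z)\preceq0$ for all $i$ and all $t\in[0,T]$. We also write $x^*$ for $(x^*,\dots,x^*)$. The hypotheses below are those of [1], except that [1] requires strict inequalities in Assumption 3.

**Assumption 1.** The graph is connected. We denote its distances by $d_{ij}$ and its diameter by $D$.

**Assumption 2.** The set $\mathcal X$ is compact and convex. The functions $f_{0i}$ and $f_{i,k}$ are integrable in $t$. In the action they are convex and Lipschitz, with constants $L_0$ and $L_f$ respectively.

**Assumption 3.** Some $z\in\mathcal X$ satisfies $f_i(t,z)\preceq0$ for all $i$ and all $t\in[0,T]$.

**Assumption 4.** A constant $K$, independent of $T$, satisfies $f_0(t,x^*)-f_0(t,x)\le K$ for all $x\in\mathcal X^N$ and $t\in[0,T]$.

By Assumption 2, the value $K=NL_0\operatorname{diam}\mathcal X$ is always admissible.

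### A. Regret and Fit

The regret of agent $i$, and its fit with respect to the constraints of agent $j$, are

$$
\mathcal R_T^i=\sum_{j=1}^N\int_0^T\big[f_{0j}(t,x_i(t))-f_{0j}(t,x^*)\big]dt,
\qquad
\mathcal F^i_{Tj}=\int_0^T f_j(t,x_i(t))\,dt .
$$

Theorem 1 of [1] claims that $(\mathcal F^i_{Tj})_k\le O(\sqrt T)$ for all $i,j,k$ whenever $\varepsilon>1/2$.

**Remark 1.** This is the fit used in equation (10) of [1] and in the proof of its Theorem 1. Equation (9) of [1] also subtracts $\int_0^T f_j(t,x^*)\,dt$. Proposition 2 below refutes the claim under both conventions, and Remark 2 shows that the second one fails even for a single agent.

## III. The Saddle Point Controller

Each ordered pair of neighbors $(i,j)$ carries a proximity constraint $g(t,x_i-x_j)\le0$. Stack these and the local constraints $f_i(t,x_i)$ into one vector $h(t,x)$. Stack their respective multipliers $\mu_{ij}$ and $\lambda_i$ into $\nu\succeq0$, and let

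$$\mathcal L(t,x,\nu)=f_0(t,x)+\nu^\top h(t,x).$$

With a gain $\varepsilon>0$ and any subgradient $\mathcal L_x$, the controller is

$$
\dot x=\Pi_{\mathcal X^N}\big[x,-\varepsilon\mathcal L_x(t,x,\nu)\big],
\qquad
\dot\nu=\Pi_+\big[\nu,\varepsilon h(t,x)\big]. \tag{1}
$$

Here $\Pi_C[y,v]=\lim_{\xi\downarrow0}(P_C(y+\xi v)-y)/\xi$, where $P_C$ is the Euclidean projection, and $+$ denotes the nonnegative orthant. Each agent uses only its own variables and those of its neighbors. As in [1], the results concern any given solution, meaning an absolutely continuous curve that satisfies (1) almost everywhere. The initial actions and multipliers are arbitrary.

We take $g(t,z)$ to be continuous, convex in $z$, and such that

$$
g(t,0)\le0,\qquad \|z\|\le a\,g(t,z)+b(t) \tag{2}
$$

for a constant $a>0$ and an integrable $b\ge0$. Let $\beta_T=\int_0^Tb\,dt$. For $\gamma\ge0$ and $w=\sqrt{1+t}$, we consider three choices.

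| Proximity function | $a$ | $b(t)$ | $\beta_T$ |
|---|---|---|---|
| $g_{\rm Q}=\lVert z\rVert^2-\gamma$ | $1/(2r)$ | $r$ | $rT$ |
| $g_{\rm W}=w\lVert z\rVert^2-\gamma/w$ | $1/2$ | $(1+\gamma)/(2w)$ | at most $(1+\gamma)\sqrt T$ |
| $g_{\rm N}=\lVert z\rVert$ | $1$ | $0$ | $0$ |

The first row is the controller of [1], and there $r$ is any positive number with $r^2\ge\gamma$. The first two rows follow from $2\|z\|\le c\|z\|^2+1/c$ with $c=1/r$ and $c=w$.

We need two elementary properties of the projection, both checked in the Appendix. For a closed convex set $C$, points $y,z\in C$, and $\nu\succeq0$,

$$
(y-z)^\top\Pi_C[y,v]\le(y-z)^\top v, \tag{3}
$$

$$
\Pi_+[\nu,v]\succeq v. \tag{4}
$$

## IV. Feasibility and Optimality

Throughout this section Assumptions 1–4 and (2) hold, and $(x,\nu)$ solves (1). Define

$$
V(t)=\|x(t)-x^*\|^2+\|\nu(t)\|^2,\qquad
q=\frac{\|\nu(T)\|}{\varepsilon},\qquad
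B_T=\frac{\sqrt{V(0)+2\varepsilon KT}}{\varepsilon}.
$$

Since $\mathcal X$ is compact, $V(0)$ is bounded independently of $T$. Hence $B_T=O(\sqrt T)$ for every fixed gain.

**Lemma 1.** *Every component of $\int_0^Th(t,x(t))\,dt$ is at most $q$, and $q\le B_T$.*

*Proof.* By (4), $\varepsilon h\preceq\dot\nu$. Thus $\varepsilon\int_0^Th\,dt\preceq\nu(T)-\nu(0)\preceq\nu(T)$, which is the first claim. Next use (3), the convexity of $\mathcal L$ in $x$, and $h(t,x^*)\preceq0$, in this order:

$$
\begin{aligned}
\frac{\dot V}{2\varepsilon}
&\le (x^*-x)^\top\mathcal L_x+\nu^\top h(t,x)\\
&\le \mathcal L(t,x^*,\nu)-f_0(t,x)\\
&\le f_0(t,x^*)-f_0(t,x).
\end{aligned} \tag{5}
$$

The last expression is at most $K$, so $\varepsilon^2q^2\le V(T)\le V(0)+2\varepsilon KT$. ∎

The proximity constraints are components of $h$, so the lemma also controls disagreement.

**Proposition 1 (Network Disagreement).** *For all $i,j$,*

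$$\int_0^T\|x_i-x_j\|\,dt\le d_{ij}\,(aq+\beta_T).$$

*Proof.* For neighbors, integrate (2) and apply Lemma 1. For other pairs, sum along a shortest path. ∎

**Theorem 1 (Feasibility).** *For every $\varepsilon>0$, every $T\ge0$ and all $i,j,k$,*

$$
(\mathcal F^i_{Tj})_k\le B_T+L_f\,d_{ij}\,(aB_T+\beta_T). \tag{6}
$$

*In particular, for $T\ge1$ this fit is at most*

- *(a) $O(\sqrt T)$, if $g=g_{\rm W}$ or $g=g_{\rm N}$;*
- *(b) $L_fd_{ij}\sqrt\gamma\,T+O(\sqrt T)$, if $g=g_{\rm Q}$ and $\gamma>0$ is fixed;*
- *(c) $O(\sqrt\gamma\,T+T^{3/4})$ uniformly in $\gamma\ge0$, if $g=g_{\rm Q}$;*
- *(d) $O(\sqrt T)$, if $g=g_{\rm Q}$ with $\gamma=1/T$ and $\varepsilon=T$.*

*In (a)–(c) the gain is any fixed positive number.*

*Proof.* Integrate $f_{j,k}(t,x_i)\le f_{j,k}(t,x_j)+L_f\|x_i-x_j\|$. Lemma 1 bounds the first term and Proposition 1 the second, which gives (6).

Part (a) follows from the table. For (b), take $r=\sqrt\gamma$. For (c), take $r=\max\{\sqrt\gamma,T^{-1/4}\}$. For (d), take $r=T^{-1/2}$ and note that $B_T\le\sqrt{V(0)+2K}$. ∎

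Parts (a) and (d) give the full conclusion claimed in [1], and (a) requires no knowledge of the horizon. Part (b) confirms the claim for the unmodified controller when $i=j$. When $i\ne j$ it has an additional linear term, which Section V shows to be necessary.

The same estimate (5) bounds the regret.

**Theorem 2 (Optimality).** *Let $M=(N-1)L_0D$. For every $i$,*

$$
\mathcal R^i_T\le\frac{V(0)+M^2a^2}{2\varepsilon}+M\beta_T .
$$

*The regret is therefore $O(\sqrt T)$ in cases (a) and (d) of Theorem 1. For $g_{\rm N}$ it is bounded above independently of $T$.*

*Proof.* Integrating (5) gives $\int_0^T[f_0(t,x)-f_0(t,x^*)]\,dt\le (V(0)-\varepsilon^2q^2)/(2\varepsilon)$. By Proposition 1, replacing each $f_{0j}(t,x_j)$ by $f_{0j}(t,x_i)$ adds at most $M(aq+\beta_T)$. Finally, $Maq-\varepsilon q^2/2\le M^2a^2/(2\varepsilon)$. ∎

### A. Saturated Constraints

To prevent slack at one time from offsetting violations at another, the constraints can be truncated from below, as in [1], [2].

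**Corollary 1.** *Let $\delta\ge0$ and run (1) with $\max\{f_{j,k},-\delta\}$ in place of each $f_{j,k}$. Then $\int_0^T\max\{f_{j,k}(t,x_i),-\delta\}\,dt$ satisfies the bounds of Theorem 1.*

*Proof.* Truncation preserves integrability, convexity, the Lipschitz constant and the feasible set. Assumptions 1–4 therefore still hold. ∎

## V. Examples

We now give exact solutions of the controller of [1], that is, of (1) with $g=g_{\rm Q}$. The environments are strictly feasible, as [1] requires, and the multipliers start at zero.

### A. Fixed Tolerance

**Proposition 2 (Linear Fit).** *Let $\gamma,\varepsilon>0$ and $N\ge2$. On the path with nodes $1,\dots,N$ there are an environment satisfying Assumptions 1–4 and a solution, started with all agents at the unique optimum, such that*

$$\mathcal F^N_{T1}=L_fD\sqrt\gamma\,\big(T-\tfrac12\big)\qquad\text{for all }T\ge1 .$$

*Proof.* Let $s=\sqrt\gamma$ and $\mathcal X=[-Ns,Ns]$. Agent 1 has cost $z^2$ and constraint $L_fz$. Each agent $j\ge2$ has the constant constraint $-1$. Its cost is $-(j-1)sz/\varepsilon$ for $t<1$ and zero afterwards.

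These functions are convex and uniformly Lipschitz, and $z=-s$ is strictly feasible. All costs are nonnegative on the feasible set $[-Ns,0]$ and vanish together only at $0$. Hence $x^*=0$ is the unique optimum. Consider

$$x_j(t)=(j-1)s\min\{t,1\},\qquad \nu(t)=0 .$$

Along this curve $h\preceq0$, so the multiplier equation holds. Each $x_j$ lies in the interior of $\mathcal X$ and has velocity $-\varepsilon$ times the gradient of its cost, so the action equation holds too. Integrating $L_fx_N(t)$, with $D=N-1$, gives the result. ∎

Thus Theorem 1 of [1] fails for every fixed $\gamma>0$ and every gain, and the coefficient of $T$ in Theorem 1(b) cannot be reduced. Since $f_1(t,x^*)=0$, the two conventions of Remark 1 give the same value here. The disagreement between agents $1$ and $N$ is $D\sqrt\gamma\,(T-\frac12)$, and $\mathcal R^N_T=D^2\gamma T-O(1)$. So Proposition 1 and Theorem 2 of [1] fail as well.

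**Remark 2.** Take one agent with $\mathcal X=[-1,1]$ and constraint $z$. Let its cost be $z/(2\varepsilon)$ for $t<1$ and zero afterwards. Then $x(t)=-\frac12\min\{t,1\}$ and $\nu=0$ solve (1), while $x^*=-1$. The quantity in equation (9) of [1] is at least $T/2$, although no proximity constraint is present.

### B. Small Tolerance

At a fixed gain, reducing $\gamma$ does not restore the rate $\sqrt T$, even if $\gamma$ is zero or depends on $T$.

**Proposition 3 (Sharpness).** *Fix $\varepsilon>0$. For each $\gamma\in[0,1]$ there are a two-agent environment satisfying Assumptions 1–4, with $\mathcal X,L_0,L_f,K$ independent of $\gamma$, and a solution such that*

$$\mathcal F^2_{T1}\ge\frac T2\max\big\{\sqrt\gamma,\,(1+T)^{-1/4}\big\}\qquad\text{for all }T\ge0.$$

*Proof.* Recall that $w=\sqrt{1+t}$. With dots denoting right derivatives, define

$$
y=\tfrac12\sqrt{\max\{\gamma,1/w\}},\qquad
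m=\varepsilon\int_0^t(4y^2-\gamma)\,d\tau,\qquad
\ell=8my,\qquad
\theta=y+\dot\ell/\varepsilon .
$$

Let $\mathcal X=[-2,2]^2$ have coordinates $(u,v)$. Put $\sigma_1=-1$ and $\sigma_2=1$, and set

$$
f_i=\theta u-\sigma_iv,\qquad f_{0i}=-\ell\theta u-\sigma_i\dot y\,v/\varepsilon .
$$

We claim that $x_i=(1,\sigma_iy)$, $\lambda_i=\ell$ and $\mu_{12}=\mu_{21}=m$ solve (1). First,

$$\varepsilon f_i(t,x_i)=\varepsilon(\theta-y)=\dot\ell,\qquad \varepsilon g_{\rm Q}(x_1-x_2)=\varepsilon(4y^2-\gamma)=\dot m.$$

The projections do not alter these velocities, because a nonnegative function has a nonnegative right derivative wherever it vanishes. Second, $x_i$ is interior since $0<y\le\frac12$, and

$$
\mathcal L_{x_i}=(-\ell\theta,\,-\sigma_i\dot y/\varepsilon)+\ell\,(\theta,\,-\sigma_i)+(0,\,8\sigma_imy)=-\dot x_i/\varepsilon .
$$

It remains to check the assumptions. While $\gamma w<1$, we have $y^2=1/(4w)$, $\dot y=-y/(4w^2)$ and $0\le m\le2\varepsilon(w-1)$. Therefore

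$$
\frac\theta y=1+8\Big(\frac1w-\gamma\Big)-\frac{2m}{\varepsilon w^2},
\qquad
0\le\frac{2m}{\varepsilon w^2}\le\frac{4(w-1)}{w^2}\le1 .
$$

It follows that $0<\theta\le9y$, $my^2\le\varepsilon/2$ and $|\dot y|\le1/8$. Once $\gamma w\ge1$, the functions $y,m,\ell$ are constant and $\theta=y$, so these bounds hold at all times. In particular $0\le\ell\theta\le72my^2\le36\varepsilon$.

We may thus take $L_f=5$, $L_0=36\varepsilon+1/(8\varepsilon)$ and $K=2L_0\operatorname{diam}\mathcal X$. The action $(-1,0)$ is strictly feasible because $\theta>0$.

Finally, $f_1(t,x_2)=\theta+y\ge y$ and $y$ is nonincreasing. Hence $\mathcal F^2_{T1}\ge T\,y(T)$. ∎

This matches the upper bound of Theorem 1(c) up to a constant factor for $T\geq1$.

## VI. Conclusion

One bound on the terminal multipliers controls the fit and the disagreement of the distributed saddle point controller, and the same energy estimate controls its regret. For the controller of [1] with a fixed gain, the worst case fit has order $\sqrt\gamma\,T+T^{3/4}$. The rate $O(\sqrt T)$ holds for all pairs of agents once the proximity constraint is reweighted or replaced by a norm, or once the parameters are tuned to the horizon.

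## Appendix

### A. Proof of (3) and (4)

Let $p=P_C(y+\xi v)$. The optimality condition for the projection is $(p-z)^\top(p-y-\xi v)\le0$ for all $z\in C$. Divide by $\xi$ and let $\xi\downarrow0$. Since $p\to y$, this gives (3).

For (4), note that $P_+(\nu+\xi v)\succeq\nu+\xi v$. Subtract $\nu$, divide by $\xi$ and pass to the limit. ∎

## References

[1] S. Paternain, S. Lee, M. M. Zavlanos and A. Ribeiro, "Distributed constrained online learning," arXiv:1903.06310, March 2019. Journal version: *IEEE Trans. Signal Process.*, vol. 68, pp. 3486–3499, 2020.

[2] S. Paternain and A. Ribeiro, "Online learning of feasible strategies in unknown environments," arXiv:1604.02137, 2016.

[3] S. Lee, A. Ribeiro and M. M. Zavlanos, "Distributed continuous-time online optimization using saddle-point methods," in *Proc. 55th IEEE Conf. Decision and Control*, pp. 4314–4319, 2016.

[4] A. Koppel, B. M. Sadler and A. Ribeiro, "Proximity without consensus in online multi-agent optimization," arXiv:1606.05578, 2016.

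[5] Y. Yu, X. Li, L. Li and L. Xie, "Continuous-time and event-triggered online optimization for linear multi-agent systems," arXiv:2207.00999, 2022.

[6] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[7] H. Yu, M. J. Neely and X. Wei, "Online convex optimization with stochastic constraints," arXiv:1708.03741, 2017.

[8] T. Chen, Q. Ling and G. B. Giannakis, "An online convex optimization approach to dynamic network resource allocation," arXiv:1701.03974, 2017.

[9] A. Sinha and R. Vaze, "Optimal algorithms for online convex optimization with adversarial constraints," in *Advances in Neural Information Processing Systems*, 2024. arXiv:2310.18955.

[10] S. Rahili and W. Ren, "Distributed convex optimization for continuous-time dynamics with time-varying cost function," arXiv:1507.04878, 2015.
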